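\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{Fast Regret Rates for Greedy Policies:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Hu, Kallus, and Uehara on offline reinforcement
learning. It asserts that, under a margin condition with exponent $\alpha$, an
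estimate of $Q^*$ with pointwise error rate $a_n$ yields a greedy policy with
regret $O(a_n^{1+\alpha})$. The theorem is false as stated, even with two
actions. We give short proofs of what is true. First, under the original
hypotheses, a single truncation gives regret
$O((a_n\sqrt{\log(1/a_n)})^{1+\alpha})$. This rate is attained, and so is its
leading constant whenever the discount factor times the number of actions is at
least one. Second, a monotonicity argument recovers the original inequality. It
holds verbatim for uniform error bounds, which are the ones used in the original
applications. It holds up to explicit factors for pointwise error bounds in
linear and tabular Markov decision processes. Neither argument peels the state
space by margin.
\end{abstract}

\section{Introduction}

Value-based offline reinforcement learning (RL) fits the optimal quality function
$Q^*$ to logged transitions and then acts greedily. A greedy policy errs only
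where the estimation error is comparable to the gap between actions, and there
the mistake is cheap. When small gaps are rare, regret should therefore vanish
faster than the estimation error.

\citet{hku}, henceforth HKU, formalize this in their Theorem~1.\footnote{Statement
numbers refer to the arXiv version. We have not compared it with the journal
text.} They assume a margin condition and an error bound at each fixed
state-action pair. Their proof splits the loss into dyadic ranges and, in each
range, bounds the joint probability of a small margin and a large error.

Our aim is a simpler proof. The statement as printed cannot be proved, because it
is false: a learned policy can travel to exactly the states where the estimate is
bad. We prove instead the best rate that its hypotheses allow
(Theorems~\ref{thm:pointwise} and~\ref{thm:lower}). We also prove the printed
inequality, verbatim or up to explicit factors, in the settings for which it was
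intended (Theorem~\ref{thm:logfree} and Corollary~\ref{cor:linear}). Each upper
bound takes a few lines from the Bellman equation, and we use no result of HKU.

\subsection{Set Up}

A Markov decision process (MDP) has a measurable state space $\cS$, an action set
$\cA$ of finite size $A\ge2$, a transition kernel $P$, a bounded mean reward $r$,
an initial law $\mu$, and a discount factor $\gamma\in(0,1)$. A policy
$\pi:\cS\to\cA$ has value and occupancy measure
\[
V^\pi=\sum_{t\ge0}\gamma^t\,\E^\pi[r(s_t,\pi(s_t))],\qquad
d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\pr^\pi(s_t\in\cdot).
\]
The function $Q^*$ is the bounded solution of the Bellman equation
\[
Q^*(s,a)=r(s,a)+\gamma\,\E_{s'\sim P(\cdot\mid s,a)}[V^*(s')],\qquad
V^*(s)=\max_aQ^*(s,a).
\]
Let $\pi^*(s)$ attain the maximum, let $V^*=\E_{s\sim\mu}[V^*(s)]$, and let
$Q_{\max}\ge\|Q^*\|_\infty$. The \emph{margin} $\Delta(s)$ is the smallest
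positive value of $V^*(s)-Q^*(s,a)$ over $a$, or $0$ if every action is optimal.

The data $\D$ are $n$ independent transitions whose state-action pairs have law
$\mu_b$. From them one builds an estimate $\hat f$ and a policy
$\hat\pi(s)\in\arg\max_a\hat f(s,a)$, with ties broken arbitrarily. Both are
jointly measurable in the data and the state. We study
\[
R_n=\E_\D[V^*-V^{\hat\pi}].
\]

\subsection{The Claimed Bound}

HKU work with the following two conditions.

\begin{condition}[Margin]\label{c:margin}
There are a policy class $\Pi$ containing $\hat\pi$ almost surely, a constant
$\delta_0>0$, and an exponent $\alpha\in[0,\infty]$ such that every $\rho=d^\pi$
with $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:margin}
\rho(0<\Delta\le\delta)\le(\delta/\delta_0)^\alpha\quad\text{for all }\delta>0.
\end{equation}
Here $x^\infty$ equals $0$, $1$, or $\infty$ according as $x<1$, $x=1$, or $x>1$.
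\end{condition}

\begin{condition}[Pointwise error]\label{c:point}
There are $C,a_n>0$ such that, for all $(s,a)$ and all $\delta\ge a_n$,
\[
\pr_\D\big(|\hat f(s,a)-Q^*(s,a)|\ge\delta\big)\le Ce^{-\delta^2/a_n^2}.
\]
\end{condition}

HKU impose Condition~\ref{c:point} only on pairs that $\Pi$ can visit, although
their proof also applies it at $(s,\pi^*(s))$. Our upper bounds need it only on
those same pairs, as we explain after the proof of Lemma~\ref{lem:basic}. Our
counterexamples satisfy it everywhere.

Write $\varphi(\delta)=\delta\,(\delta/\delta_0)^\alpha$. Fix
$\delta_1\ge\delta_0$ with $\delta_1>2a_n$, let $I\ge0$ be the largest integer
with $2^{I+1}a_n<\delta_1$, and put
\[
B(c)=\varphi(2a_n)+2c\sum_{i=1}^{I}e^{-4^{i-1}}\varphi(2^{i+1}a_n)
+2c\,Q_{\max}\,e^{-\delta_1^2/(16a_n^2)}.
\]
Theorem~1 of HKU claims that Conditions~\ref{c:margin} and~\ref{c:point} imply
\begin{equation}\label{eq:claim}
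(1-\gamma)R_n\le B(C).
\end{equation}
Their Corollaries~2 and~3 deduce $R_n=O(a_n^{1+\alpha})$ for $\alpha<\infty$ and
$R_n=O(e^{-\delta_0^2/(16a_n^2)})$ for $\alpha=\infty$.

\subsection{A Small Example Contradicts the Claim}\label{sec:example}

Take $\gamma=1/2$ and a complete binary tree of depth $10$, started at the root.
At an internal node the two actions select a child and pay $0$. Leaves are
absorbing. At a leaf, action $1$ pays $0$ and action $2$ pays $-g$, where
$g=2^{-10}$. Then $Q^*=r$, and the margin is $g$ at the leaves and $0$ elsewhere.
Every $d^\pi$ gives the leaves mass $\gamma^{10}=g$. So Condition~\ref{c:margin}
holds for the class of all policies, with $\alpha=\delta_0=1$.

Let $\mu_b$ be uniform on leaf-action pairs, and let $W$ be the first sampled
leaf. Set $b=0.55g$ and $a_n=b/\sqrt{10\log2}$. Obtain $\hat f$ from $Q^*$ by
adding $a_n/2$ along the path to $W$, subtracting $b$ at $(W,1)$, and adding $b$
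at $(W,2)$. An error of size at least $\delta\ge a_n$ at $(s,a)$ requires $s=W$
and $\delta\le b$. Since $\pr_\D(W=s)\le2^{-10}=e^{-b^2/a_n^2}$,
Condition~\ref{c:point} holds with $C=1$.

The greedy policy walks to $W$ and then plays action $2$ forever. Hence
\[
(1-\gamma)R_n=g^2>22a_n^2,\qquad\text{whereas}\qquad
\lim_{\delta_1\to\infty}B(1)=4a_n^2\Big(1+2\sum_{i\ge1}4^ie^{-4^{i-1}}\Big)<19a_n^2 .
\]
So \eqref{eq:claim} fails for large $\delta_1$.

The faulty step in the original proof bounds $\E_\D\E_{s\sim d^{\hat\pi}}[X(s)]$
by $\sup_\pi\E_\D\E_{s\sim d^\pi}[X(s)]$, where $X$ depends on the same data as
$\hat\pi$. For $X(s)=\ind\{s=W\}$, the first quantity is $2^{-10}$ and the second
is $2^{-20}$.

\section{Fast Rates under the Original Hypotheses}\label{sec:pointwise}

In this section we determine what Conditions~\ref{c:margin} and~\ref{c:point} do
imply. Define the loss and the doubled estimation error at a state by
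\[
\ell(s)=V^*(s)-Q^*(s,\hat\pi(s)),\qquad
\eps(s)=2\max_a|\hat f(s,a)-Q^*(s,a)|.
\]
Under Condition~\ref{c:point}, a union bound over actions gives, for each $s$,
\begin{equation}\label{eq:tail}
\pr_\D(\eps(s)>x)\le AC\,e^{-x^2/(4a_n^2)}\quad\text{for }x\ge2a_n.
\end{equation}
Both upper bounds start from two standard facts.

\begin{lemma}\label{lem:basic}
We have $(1-\gamma)(V^*-V^{\hat\pi})=\E_{s\sim d^{\hat\pi}}[\ell(s)]$. Moreover,
at each state, either $\ell(s)=0$ or $0<\Delta(s)\le\ell(s)\le\eps(s)$.
\end{lemma}

\begin{theorem}\label{thm:pointwise}
Assume Conditions~\ref{c:margin} and~\ref{c:point}. Fix $\theta\in(0,1]$ with
$\gamma A^\theta<1$. Then, for every $\delta\ge2a_n$,
\[
R_n\le\frac{\varphi(\delta)}{1-\gamma}
+K_\theta\,\delta\,e^{-\theta\delta^2/(4a_n^2)},\qquad\text{where}\quad
K_\theta=\Big(1+\frac1{2\theta}\Big)\frac{(AC)^\theta}{1-\gamma A^\theta}.
\]
\end{theorem}

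The idea is that $t$ choices of action can raise the probability of meeting a
large error by a factor of at most $A^t$. Taking the $\theta$-th power of that
bound lets the discount absorb the factor. The margin and the error never appear
in the same event. Choosing $\delta$ gives the two cases of interest.

\begin{corollary}\label{cor:finite}
In the setting of Theorem~\ref{thm:pointwise}, let $\alpha<\infty$ and
$L=\max\{1,\frac\alpha\theta\log\frac{\delta_0}{2a_n}\}$. Then
\[
R_n\le\frac{(2a_n)^{1+\alpha}}{\delta_0^\alpha}
\Big(\frac{L^{(1+\alpha)/2}}{1-\gamma}+K_\theta L^{1/2}\Big).
\]
\end{corollary}

\begin{corollary}\label{cor:infinite}
In the setting of Theorem~\ref{thm:pointwise}, let $\alpha=\infty$ and
$a_n<\delta_0/2$. Then
$R_n\le K_\theta\,\delta_0\,e^{-\theta\delta_0^2/(4a_n^2)}$.
\end{corollary}

\subsection{The Rates Are Attained}

Put $\kappa=\log(1/\gamma)/\log A$, so that $\gamma A^\theta<1$ means
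$\theta<\kappa$. The next result extends the example of
Section~\ref{sec:example} to a single MDP that does not depend on $n$.

\begin{theorem}\label{thm:lower}
Fix $A\ge2$, $\gamma\in(0,1)$, $\delta_0>0$, and $\alpha\in(0,\infty]$. There is
an MDP satisfying Condition~\ref{c:margin} for the class of all policies, and a
sequence of estimators satisfying Condition~\ref{c:point} with $C=1$ and
$a_n=n^{-1/2}$, such that, along a subsequence of sample sizes,
\begin{align*}
R_n&\sim\frac{1}{(1-\gamma)\delta_0^\alpha}
\Big(\frac{2\alpha\log n}{\kappa\,n}\Big)^{(1+\alpha)/2}&&\text{if }\alpha<\infty,\\
\log R_n&\sim-\kappa\,\delta_0^2\,n/4&&\text{if }\alpha=\infty.
\end{align*}
\end{theorem}

For $a_n=n^{-1/2}$, Corollaries~\ref{cor:finite} and~\ref{cor:infinite} give these
same expressions as asymptotic upper bounds, with $\theta$ in place of $\kappa$.
The orders therefore always match. If $\gamma A\ge1$, we may let
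$\theta\uparrow\kappa$, and the leading constants match too.

In particular, no change of constants rescues the rate $O(a_n^{1+\alpha})$ for
$0<\alpha<\infty$. The exponent in HKU's Corollary~3 also fails when
$\gamma^4A>1$. The estimators in Theorem~\ref{thm:lower} are artificial. They
limit what can be deduced from the two conditions, and they do not give a minimax
lower bound for offline RL.

\section{Fast Rates without the Logarithm}\label{sec:logfree}

In the counterexamples, a large error is always present somewhere, and the policy
is able to reach it. Ruling out either feature restores the claimed rate.

\begin{condition}[Uniform error]\label{c:unif}
The variable $\|\hat f-Q^*\|_\infty$ is measurable, and
$\pr_\D(\|\hat f-Q^*\|_\infty\ge\delta)\le Ce^{-\delta^2/a_n^2}$ for all
$\delta\ge a_n$.
\end{condition}

\begin{condition}[Domination]\label{c:dom}
There are a constant $M$ and a nonrandom probability measure $\nu$ satisfying
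\eqref{eq:margin} such that $d^{\hat\pi}\le M\nu$ almost surely.
\end{condition}

\begin{theorem}\label{thm:logfree}
\leavevmode
\begin{enumerate}
\item[(a)] Conditions~\ref{c:margin} and~\ref{c:unif} imply
$(1-\gamma)R_n\le B(C)$, which is exactly \eqref{eq:claim}.
\item[(b)] Conditions~\ref{c:point} and~\ref{c:dom} imply
$(1-\gamma)R_n\le M\,B(AC)$.
\end{enumerate}
If $\alpha<\infty$, both statements also hold with $B(c)$ replaced by
\[
\frac{(2a_n)^{1+\alpha}}{\delta_0^\alpha}
\Big(1+c\,\Gamma\Big(\frac{3+\alpha}2\Big)\Big).
\]
\end{theorem}

The bound on $\ell(s)$ given by Lemma~\ref{lem:basic} is nondecreasing in
$\eps(s)$. We may therefore replace the errors at all states by one common random
variable and apply the margin condition once. In (a) this variable dominates the
errors surely. In (b) it only has to dominate each of them in distribution.

HKU's estimation results for fitted $Q$-iteration and Bellman residual
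minimization (their Theorems~8 and~10) have the form of Condition~\ref{c:unif}.
By part (a), their passage from those results to regret bounds is valid with no
change. For $\alpha=1$, our last bound also improves the factor
$1+(3.52\ldots)C$ in their Corollary~2 to $1+C$.

\subsection{The Domination Condition in Some Examples}

If transitions do not depend on the action, all policies share one occupancy
measure, and Condition~\ref{c:margin} gives Condition~\ref{c:dom} with $M=1$.
More generally, finite rank suffices.

\begin{lemma}\label{lem:rank}
If Condition~\ref{c:margin} holds and $\{d^\pi:\pi\in\Pi\}$ spans a space of
dimension $m<\infty$, then Condition~\ref{c:dom} holds with $M=2m$.
\end{lemma}

In a \emph{linear MDP} of dimension $d$, the kernel has the form
$P(\cdot\mid s,a)=\sum_{j=1}^d\phi_j(s,a)\lambda_j$, with bounded features
$\phi_j$ and finite signed measures $\lambda_j$. A \emph{tabular MDP} has finitely
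many states.

\begin{corollary}\label{cor:linear}
Conditions~\ref{c:margin} and~\ref{c:point} imply $(1-\gamma)R_n\le2m\,B(AC)$,
with $m=d+1$ in a linear MDP and $m=|\cS|$ in a tabular MDP.
\end{corollary}

In both families, then, the original hypotheses give the original rates for every
estimator.

\section{Related Literature}

\paragraph{Margin conditions in classification.}
HKU's peeling argument is adapted from \citet{at}. In classification the law of
the covariate does not depend on the classifier, so the difficulty of
Section~\ref{sec:example} does not arise. Splitting the loss at one threshold is
also standard in that literature. Our proof of Theorem~\ref{thm:logfree}(b)
replaces peeling by stochastic domination, an elementary device for which we claim
no priority.

\paragraph{Action gaps in RL.}
\citet{farahmand} bounded the regret of a greedy policy by
$O(\|\hat f-Q^*\|_\infty^{1+\alpha})$. Versions of this deterministic bound appear
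as the case $p=\infty$ of HKU's Theorem~11 and in \citet{sonoda}.
Theorem~\ref{thm:logfree}(a) is that known argument averaged over the data. Our
contribution concerns pointwise errors. \citet{wbg} treat continuous actions. They
assume both a uniform error envelope and a dominating measure with a margin
property, which correspond to Conditions~\ref{c:unif} and~\ref{c:dom}. Their
Proposition~3.1 is an analogue of the inequality in Lemma~\ref{lem:basic}. The
identity in that lemma is the performance difference lemma of \citet{kl}.

\paragraph{Dominating all policies at once.}
Comparing a policy with uniformly random actions, at a cost of $A^t$, is the idea
behind the random trajectory method of \citet{kmn}. Lemma~\ref{lem:rank} uses the
barycentric spanners of \citet{ak}. \citet{cj} and \citet{hcj} use them to
dominate occupancy measures in low-rank MDPs. We add only the observation that the
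dominating mixture inherits the margin condition.

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:pointwise}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Fix the data. The Bellman equation gives
\[
\E^{\hat\pi}[\ell(s_t)]
=\E^{\hat\pi}\big[V^*(s_t)-\gamma V^*(s_{t+1})-r(s_t,\hat\pi(s_t))\big].
\]
Multiplying by $\gamma^t$ and summing over $t$ proves the identity. If
$\ell(s)\ne0$, then $\hat\pi(s)$ is suboptimal, so $0<\Delta(s)\le\ell(s)$. Since
$\hat f(s,\hat\pi(s))\ge\hat f(s,\pi^*(s))$, we also have
\[
\ell(s)\le(Q^*-\hat f)(s,\pi^*(s))+(\hat f-Q^*)(s,\hat\pi(s))\le\eps(s).\qedhere
\]
\end{proof}

We use the second part of the lemma only $d^{\hat\pi}$-almost everywhere. It
therefore suffices to assume Condition~\ref{c:point} on a fixed measurable set $U$
that contains $(s,\pi(s))$ and $(s,\pi^*(s))$ for $d^\pi$-almost every $s$ and
every $\pi\in\Pi$. In that case, restrict the maximum defining $\eps(s)$ to pairs
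in $U$, with $\max\emptyset=0$. Nothing else changes.

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
Define $\nu_0=\mu$ and $\nu_{t+1}=\int\sum_aP(\cdot\mid s,a)\,\nu_t(ds)$. By
induction, the nonrandom measure $\nu_t$ has mass $A^t$ and dominates the law of
$s_t$ under every policy. Let $\pr$ be the joint law of the data and a trajectory
of $\hat\pi$. For $x\ge2a_n$, Fubini's theorem and \eqref{eq:tail} give
\[
\pr(\eps(s_t)>x)\le\int\pr_\D(\eps(s)>x)\,\nu_t(ds)\le A^{t+1}C\,e^{-x^2/(4a_n^2)}.
\]
A probability is at most its own $\theta$-th power, so we may raise the right side
to the power $\theta$. Integrating this tail yields
\begin{align*}
\E\big[\eps(s_t)\ind\{\eps(s_t)>\delta\}\big]
&=\delta\,\pr(\eps(s_t)>\delta)+\int_\delta^\infty\pr(\eps(s_t)>x)\,dx\\
&\le(A^{t+1}C)^\theta\Big(1+\frac1{2\theta}\Big)\delta\,e^{-\theta\delta^2/(4a_n^2)},
\end{align*}
where we used $\int_\delta^\infty e^{-ux^2}dx\le e^{-u\delta^2}/(2u\delta)$ and
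$\delta\ge2a_n$. By Lemma~\ref{lem:basic}, $R_n=\sum_t\gamma^t\E[\ell(s_t)]$ and
\[
\ell\le\delta\,\ind\{0<\Delta\le\delta\}+\eps\,\ind\{\eps>\delta\}.
\]
The first term contributes at most $\varphi(\delta)/(1-\gamma)$, by
Condition~\ref{c:margin} applied with the data fixed. The second contributes at
most $K_\theta\delta e^{-\theta\delta^2/(4a_n^2)}$, because
$\sum_t(\gamma A^\theta)^t=1/(1-\gamma A^\theta)$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:finite} and~\ref{cor:infinite}]
For $\alpha<\infty$, take $\delta=2a_n\sqrt L$ and note that
$e^{-\theta L}\le(2a_n/\delta_0)^\alpha$. For $\alpha=\infty$, we have
$\varphi(\delta)=0$ when $\delta<\delta_0$, and we let $\delta\uparrow\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The MDP.} Let $\cA=\{1,\dots,A\}$. States are finite words over $\cA$, and
the initial state is the empty word. Put $g_h=\delta_0\gamma^{h/\alpha}$, read as
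$\delta_0$ when $\alpha=\infty$. At a word whose length $h$ is a positive perfect
square, each action $a\ne1$ leaves the state unchanged and has mean reward $-g_h$.
In all other cases, action $a$ appends the letter $a$ and has mean reward $0$.
Observed rewards carry independent noise, uniform on $[-1,1]$. The law $\mu_b$ is
arbitrary.

Mean rewards are nonpositive and action $1$ always has mean reward $0$. So
$V^*(s)=0$ for all $s$, and $Q^*=r$. The margin is $g_h$ at words of positive
square length $h$ and is $0$ elsewhere. For $\alpha=\infty$, this gives
\eqref{eq:margin} at once. For $\alpha<\infty$, let $h\ge0$ be the least integer
with $g_h\le\delta$. No state with $0<\Delta\le\delta$ can be reached before time
$h$. Hence every policy satisfies
\[
d^\pi(0<\Delta\le\delta)\le\gamma^h=(g_h/\delta_0)^\alpha\le(\delta/\delta_0)^\alpha .
\]

\emph{The estimators.} For an integer $k\ge2$, put
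\[
H=k^2,\qquad N=A^{H-k+1},\qquad b=\tfrac12(1+\tfrac1k)\,g_H,\qquad
n_k=\lfloor b^{-2}\log N\rfloor .
\]
Since $n_k\to\infty$, we may restrict $k$ to a subsequence on which $n_k$ is
positive and strictly increasing. For all other sample sizes, let $\hat f=Q^*$.

Now let $n=n_k$. A word of length $H$ is reachable exactly when its letters in
positions $j^2+1$, for $1\le j<k$, equal $1$. There are $N$ such words. Choose one
of them, $W$, uniformly, by locating the noise of the first observed reward among
$N$ equal subintervals of $[-1,1]$. Obtain $\hat f$ from $Q^*$ by adding $a_n/2$
at $(W_1\cdots W_h,W_{h+1})$ for $0\le h<H$, subtracting $b$ at $(W,1)$, and
adding $b$ at $(W,2)$.

An error of size at least $\delta\ge a_n$ at $(s,a)$ requires $s=W$ and
$\delta\le b$. For such $\delta$, its probability is at most
$1/N\le e^{-nb^2}\le e^{-n\delta^2}$. This verifies Condition~\ref{c:point}.

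\emph{The regret.} At each proper prefix of $W$, the next letter of $W$ is the
unique greedy action. At $W$ the unique greedy action is $2$, since
$b-g_H>\max\{-b,-g_H\}$. The policy thus reaches $W$ at time $H$ and loses $g_H$
at every step from then on, so
\[
(1-\gamma)R_n=\gamma^Hg_H .
\]
As $k\to\infty$, we have $n\sim4H\log A/g_H^2$. If $\alpha<\infty$, then
$\log n\sim(2H/\alpha)\log(1/\gamma)$, and hence
$g_H^2\sim2\alpha\log n/(\kappa n)$. The claim follows because
$\gamma^Hg_H=g_H^{1+\alpha}/\delta_0^\alpha$. If $\alpha=\infty$, then
$g_H=\delta_0$ and $\log R_n\sim-H\log(1/\gamma)\sim-\kappa\delta_0^2n/4$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:logfree}}

\begin{proof}[Proof of Theorem~\ref{thm:logfree}]
For $x\ge0$, let
\[
F_s(x)=\min\{x,2Q_{\max}\}\,\ind\{0<\Delta(s)\le x\},\qquad
\Phi(x)=\min\{\varphi(x),2Q_{\max}\}.
\]
Each $F_s$ is nondecreasing, and $\ell(s)\le F_s(\eps(s))$ by
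Lemma~\ref{lem:basic}. Any probability measure $\rho$ satisfying \eqref{eq:margin}
has $\E_{s\sim\rho}[F_s(x)]\le\Phi(x)$.

In case (a), let $c=C$ and $Z=2\|\hat f-Q^*\|_\infty$. Since $\eps(s)\le Z$,
\[
(1-\gamma)R_n\le\E_\D\E_{s\sim d^{\hat\pi}}[F_s(Z)]\le\E[\Phi(Z)].
\]
In case (b), let $c=AC$, and let $Z\ge2a_n$ be a random variable with
$\pr(Z>x)=\min\{1,ce^{-x^2/(4a_n^2)}\}$ for $x\ge2a_n$. By \eqref{eq:tail}, $Z$
stochastically dominates each $\eps(s)$. With Fubini's theorem, this gives
\[
(1-\gamma)R_n\le M\,\E_{s\sim\nu}\E_\D[F_s(\eps(s))]
\le M\,\E_{s\sim\nu}\E[F_s(Z)]\le M\,\E[\Phi(Z)].
\]

It remains to evaluate $\E[\Phi(Z)]$. In both cases,
$\pr(Z>2a_ny)\le ce^{-y^2}$ for $y\ge1$. If $\alpha<\infty$, then
\[
\frac{\E[\Phi(Z)]}{\varphi(2a_n)}\le\E\Big[\Big(\frac Z{2a_n}\Big)^{1+\alpha}\Big]
\le1+c\int_1^\infty(1+\alpha)y^\alpha e^{-y^2}dy
\le1+c\,\Gamma\Big(\frac{3+\alpha}2\Big).
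\]
To obtain HKU's form of the bound, for any $\alpha$, take expectations in
\[
\Phi(Z)\le\varphi(2a_n)+\sum_{i=1}^I\varphi(2^{i+1}a_n)\,\ind\{Z>2^ia_n\}
+2Q_{\max}\,\ind\{Z>2^{I+1}a_n\}.
\]
Since $2^{I+1}a_n\ge\delta_1/2$, the result is at most $B(c)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Identify the span with $\mathbb R^m$. The occupancy measures have total variation
norm one, so they form a bounded spanning set. The supremum of
$|\det(d^{\pi_1},\dots,d^{\pi_m})|$ over $\Pi^m$ is therefore finite and positive.
Choose $\pi_1,\dots,\pi_m$ attaining at least half of it. By Cramer's rule, every
$d^\pi$ with $\pi\in\Pi$ equals $\sum_jc_jd^{\pi_j}$ with $|c_j|\le2$. Thus
$d^\pi\le2m\nu$ for $\nu=\frac1m\sum_jd^{\pi_j}$. This average satisfies
\eqref{eq:margin} because each $d^{\pi_j}$ does.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
In a tabular MDP, the occupancy measures lie in $\mathbb R^{\cS}$. In a linear
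MDP, the identity
$d^\pi=(1-\gamma)\mu+\gamma\,\E_{s\sim d^\pi}[P(\cdot\mid s,\pi(s))]$ places them
in the span of $\mu,\lambda_1,\dots,\lambda_d$. Apply Lemma~\ref{lem:rank} and
Theorem~\ref{thm:logfree}(b).
\end{proof}

\section{Concluding Remarks}

A pointwise error bound controls the estimate at states chosen in advance, but a
greedy policy chooses its states after seeing the estimate. For $0<\alpha<\infty$,
the worst-case cost of this freedom is a factor of order
$\log^{(1+\alpha)/2}(1/a_n)$, and a single truncation finds it. The cost
disappears when the error bound is uniform or the occupancy measures are suitably
dominated. In those cases the fast rates of HKU follow from monotonicity and one
use of the margin condition.

\begin{thebibliography}{10}

\bibitem[Audibert and Tsybakov(2007)]{at}
J.-Y. Audibert and A.~B. Tsybakov.
Fast learning rates for plug-in classifiers.
\emph{The Annals of Statistics}, 35(2):608--633, 2007.

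\bibitem[Awerbuch and Kleinberg(2008)]{ak}
B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
\emph{Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem[Chen and Jiang(2019)]{cj}
J.~Chen and N.~Jiang.
Information-theoretic considerations in batch reinforcement learning.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Farahmand(2011)]{farahmand}
A.-m. Farahmand.
Action-gap phenomenon in reinforcement learning.
In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem[Hu et~al.(2025)]{hku}
Y.~Hu, N.~Kallus, and M.~Uehara.
Fast rates for the regret of offline reinforcement learning.
\emph{Mathematics of Operations Research}, 2025.
arXiv:2102.00479, first posted in 2021.

\bibitem[Huang et~al.(2023)]{hcj}
A.~Huang, J.~Chen, and N.~Jiang.
Reinforcement learning in low-rank MDPs with density features.
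arXiv:2302.02252, 2023.

\bibitem[Kakade and Langford(2002)]{kl}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

\bibitem[Kearns et~al.(2000)]{kmn}
M.~Kearns, Y.~Mansour, and A.~Y. Ng.
Approximate planning in large POMDPs via reusable trajectories.
In \emph{Advances in Neural Information Processing Systems 12}, 2000.

\bibitem[Sonoda et~al.(2026)]{sonoda}
S.~Sonoda, S.~Akiyama, and Y.~Uezato.
Why agentic theorem prover works: A statistical provability theory of
mathematical reasoning models.
arXiv:2602.10538, 2026.

\bibitem[Wang et~al.(2026)]{wbg}
S.~Wang, J.~Blanchet, and P.~Glynn.
Fast convergence of policy regret in learning stochastic optimal control.
arXiv:2605.26361, 2026.

\end{thebibliography}

\end{document}
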